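\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\post}{\pi_{n,\alpha}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\SC}{\mathsf{S}}
\newcommand{\DD}{\mathsf{D}}

\allowdisplaybreaks

\title{\bf On the price of the spectral Student prior\\ in generalized reduced-rank regression}
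\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized reduced-rank regression with $p$ predictors and $q$ responses, the known risk bound for the fractional posterior under the spectral scaled Student prior is $r(p+q)$ times a logarithm. We determine how much of this logarithm is necessary. For prior scales below an explicit threshold, which includes the published choice, we find the worst-case R\'enyi risk over matrices of rank at most $r$, up to constant factors. It is a sum of three terms: the minimax rate $r(m+q)$, where $m$ is the rank of the design; $r^2$ times a logarithm of the prior scale; and a log-determinant governed by the $r$ smallest nonzero singular values of the design. The formula holds for every design and for signals of any size if the variance function, and the slope of the natural parameter in the linear predictor, are bounded above and below. It also holds for general smooth links if the linear predictors are bounded and the leverages are small enough. For the Gaussian linear model with a well-conditioned design, we show that the best of all fixed scales adapts to the rank with a loss of exact order $1+d\log d/(m+q)$, where $d=\min(m,q)$. Finally, we construct an example with a non-canonical link in which no estimator avoids a logarithm.
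\end{abstract}

\section{Introduction}

Reduced-rank regression relates $q$ responses to $p$ predictors through a coefficient matrix $B_0$ of small rank $r$ \citep{anderson,izenman}. For Gaussian responses and a design $X$ of rank $m$, the optimal prediction error is of order $r(m+q)$, and penalized least squares attains it without knowing $r$ \citep{bunea,giraud}. The model has also been extended to binary and count responses; see for instance \cite{luo}.

A Bayesian treatment of the generalized model was given by Mai \cite{mai}. It combines the fractional posterior \citep{bpy,ar} with the spectral scaled Student prior \citep{yang,dalalyan}. When divergences are not divided by the number of observations, the risk bound stated in \cite{mai} is of order
\begin{equation}
\label{eq_old}
r(p+q)\log\Big(1+\|X\|_F\|B_0\|_F\sqrt{pq/r}\Big).
\end{equation}
Bounds of the same form appear in \cite{dalalyan,ma}. All of them compare the prior with a translate of itself, and this step produces the logarithm. For Gibbs posteriors in factorized models, Wang and Yang \cite{wy} recently reduced the coefficient of $\log n$ by means of singular learning theory. Some improper relatives of the Student prior are known to be minimax over all normal mean matrices \citep{mk,ms}, which is a different question from the rate at rank $r$. We know of no earlier result that decides whether the logarithm in \eqref{eq_old} belongs to the posterior or to its analysis.

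We answer this question with matching upper and lower bounds. Let $\sigma_1\le\dots\le\sigma_m$ be the nonzero singular values of $X$, let $\bar\sigma$ be their median, and let $\tau$ be the scale of the prior. For a fixed power $\alpha\in(0,1)$, the worst-case risk over matrices of rank at most $r$ is of exact order
\begin{equation}
\label{eq_rate}
R_r=\underbrace{r(m+q)\vphantom{\sum_{j=1}^r}}_{\MM_r}
+\underbrace{r^2\log\Big(1+\frac{r}{\tau^2\bar\sigma^2}\Big)\vphantom{\sum_{j=1}^r}}_{\SC_r}
+\underbrace{\sum_{j=1}^r\sum_{i=1}^m\log\Big(1+\frac{\sigma_i^2}{\sigma_j^2}\Big)}_{\DD_r}.
\end{equation}
We prove this for all $\tau$ below a threshold that includes the choice made in \cite{mai}, and in two settings. The first assumes two-sided bounds on the variance function and on the slope of the natural parameter. There the design and the size of the signal are unrestricted, and the result also covers the posterior mean. The second covers logistic, probit, Poisson, gamma and negative binomial regression, but requires bounded linear predictors and small leverages.

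Formula \eqref{eq_rate} shows where the logarithm sits. In the first setting, with the scale of \cite{mai} and a well-conditioned design, it multiplies only $r^2$. The posterior is then minimax, with no logarithmic loss, exactly when $r\log(2pq)=O(m+q)$. An ill-conditioned design can put the logarithm on $rp$, already at rank one, but no design puts it on $rq$. We also prove that, in the Gaussian linear model with a well-conditioned design and $m\asymp q\to\infty$, no fixed scale is minimax at all ranks. Outside our two settings, the Gaussian log link can force a logarithm on $rq$ for every estimator.

Two general ideas are borrowed. The upper bound uses localization of PAC-Bayesian bounds, due to Catoni \cite{catoni} and Zhang \cite{zhang}. The lower bound uses the principle that a posterior avoids sets of very small prior mass, as in \cite{castillo,bdpp}. Our contribution is the analysis of the prior. We prove a doubling inequality around every low-rank matrix, with a constant that does not depend on its norm, and we construct signals at which this constant is attained up to its order.

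Section \ref{sc_model} describes the model and the method. The results are stated in Section \ref{sc_main} and proved in Section \ref{sc_proofs}. Section \ref{sc_disc} discusses what remains open.

\section{Model and method}
\label{sc_model}

\subsection{Notations}
For distributions $P,Q$ with densities $p_1,p_2$, the R\'enyi divergence of order $\alpha\in(0,1)$ is $D_\alpha(P,Q)=(\alpha-1)^{-1}\log\int p_1^\alpha p_2^{1-\alpha}$, and $KL(P,Q)$ is the Kullback--Leibler divergence. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The $k\times k$ Wishart law with $\nu$ degrees of freedom and identity scale is $\mathcal W_k(\nu)$. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants may depend on $\alpha$, on the functions and the dispersion that define the model, and on the bounds $K$ and $\kappa$ when these are assumed. They never depend on $n,p,q,r,\tau,X$ or $B_0$.

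\subsection{Model}
The design $X\in\R^{n\times p}$ is fixed and has rank $m\ge1$; the case $p>n$ is allowed. Its nonzero singular values are listed in \emph{increasing} order, $\sigma_1\le\dots\le\sigma_m$, and $\bar\sigma=\sigma_{\lceil m/2\rceil}$. The largest leverage $\ell_X$ is the largest diagonal entry of the orthogonal projector onto the column space of $X$.

Given $B\in\R^{p\times q}$, the entries of $Y\in\R^{n\times q}$ are independent, with densities
\[
\exp\Big\{\frac{y\theta_{ij}-b(\theta_{ij})}{a}+c(y,a)\Big\},
\qquad \theta_{ij}=g\big((XB)_{ij}\big).
\]
The dispersion $a>0$ is known, and $g=(h\circ b')^{-1}$, where $h$ is the link function. The canonical link corresponds to $g(x)=x$. We always assume that $g$ is continuously differentiable on $\R$ with $g'>0$, that it takes values in the interior of the natural parameter space, and that $b''>0$ there. This holds for logistic, probit and Poisson regression, and for gamma and negative binomial regression with the log link. We denote by $P_B$ the law of the whole matrix $Y$ and by $L_n(B)$ the likelihood. Our bounds should be divided by $nq$ to be read in the normalization of \cite{mai}.

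\subsection{Prior distribution and fractional posterior}
For $\tau>0$ and $\alpha\in(0,1)$, the prior, the fractional posterior and its mean are
\[
\pi(B)\propto\det(\tau^2\I_p+BB^\top)^{-(p+q+2)/2},\qquad
\post(\dd B)\propto L_n(B)^\alpha\pi(\dd B),\qquad
\hat B=\int B\,\post(\dd B).
\]
The scale in Theorem 1 of \cite{mai} is $\tau_*^2=2a/(pq\|X\|_F^2)$. The quantity bounded in that theorem is the risk
\[
\risk(B_0)=\E\int D_\alpha(P_B,P_{B_0})\,\post(\dd B),\qquad Y\sim P_{B_0}.
\]

\section{Main results}
\label{sc_main}

\subsection{Assumptions}
Fix an integer $1\le r\le\min(m,q)$, and let $R_r=\MM_r+\SC_r+\DD_r$ be as in \eqref{eq_rate}.

\begin{assume}
\label{as_scale}
The scale satisfies $q\tau^2\|X\|_F^2\le ar^2(m+q)$.
\end{assume}

This holds for every $r$ if $\tau\le\tau_*$. We also need one of the next two assumptions. Each of them specifies a parameter set $\mathcal B_r$.

\begin{assume}
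\label{as_global}
The functions $b''\circ g$ and $g'$ are bounded on $\R$ above and below by positive constants. The parameter set is $\mathcal B_r=\{B:\rank B\le r\}$.
\end{assume}

\begin{assume}
\label{as_local}
For some $K\ge1$, the parameter set is $\mathcal B_r=\{B:\rank B\le r,\ \|XB\|_\infty\le K\}$, and
\[
\ell_X\,(R_r+\MM_r\log n)\le c_0 .
\]
Here $c_0\in(0,1]$ is a constant depending only on $(\alpha,a,b,g,K)$, which is fixed in Section \ref{sc_proofs}.
\end{assume}

For the canonical link, Assumption \ref{as_global} is the pair of variance bounds used in \cite{mai}, imposed on the whole line. It includes the Gaussian linear model. Assumption \ref{as_local} applies to all the models of Section \ref{sc_model}. It is a large-sample condition, since $\ell_X\ge m/n$.

\subsection{Matching upper and lower bounds}
\label{sc_matching}

\begin{theorem}
\label{thm_main}
Let Assumption \ref{as_scale} hold, together with Assumption \ref{as_global} or Assumption \ref{as_local}. Then
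\[
\sup_{B_0\in\mathcal B_r}\risk(B_0)\asymp R_r .
\]
Under Assumptions \ref{as_scale} and \ref{as_global}, we also have
\[
\sup_{B_0\in\mathcal B_r}\E\|X(\hat B-B_0)\|_F^2\asymp R_r .
\]
The lower bounds remain true if the suprema are restricted to $\|B_0\|_F^2\le R_r/\sigma_1^2$.
\end{theorem}

Unlike \eqref{eq_old}, the rate $R_r$ does not involve the norm of $B_0$, and it involves $p$ only through the choice of $\tau$. The term $\MM_r$ is a lower bound for every estimator (Lemma \ref{lm_assouad}). The other two terms are the price of the prior. When they dominate, most of the posterior mass is in the wrong place.

\begin{theorem}
\label{thm_conc}
Under the assumptions of Theorem \ref{thm_main}, for every $\zeta\in(0,1)$ there are constants $c_\zeta,C_\zeta>0$ with the following property. If $R_r\ge C_\zeta\MM_r$, then some $B_0\in\mathcal B_r$ with $\|B_0\|_F^2\le R_r/\sigma_1^2$ satisfies
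\[
\E\,\post\big\{B: D_\alpha(P_B,P_{B_0})\ge c_\zeta R_r\big\}\ge1-\zeta .
\]
Under Assumption \ref{as_global}, the same $B_0$ satisfies $\|\E X\hat B-XB_0\|_F^2\ge c_\zeta R_r$.
\end{theorem}

Factorization priors are suggested in \cite{mai} as an alternative. If the left factor is standard Gaussian and the prior gives enough mass to small matrices, the design term is still present.

\begin{proposition}
\label{pr_factor}
Let Assumption \ref{as_global} hold. Replace $\pi$ by the law of $G\Xi$, where $G\in\R^{p\times k}$ has independent $N(0,1)$ entries and $\Xi\in\R^{k\times q}$ is any random matrix independent of $G$. If $\pi\{\|XB\|_F^2\le\MM_r\}\ge e^{-\MM_r}$, then $\sup_{B_0\in\mathcal B_r}\risk(B_0)\gtrsim\MM_r+\DD_r$.
\end{proposition}

\subsection{Consequences for the logarithmic factor}
\label{sc_log}

\begin{corollary}
\label{cor_well}
Let $\tau=\tau_*$ and $\sigma_m/\sigma_1\le\kappa$. Under Assumption \ref{as_global} or Assumption \ref{as_local},
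\[
\sup_{B_0\in\mathcal B_r}\risk(B_0)\asymp r(m+q)+r^2\log(2pq).
\]
In particular, the rate $r(m+q)$ is attained if and only if $r\log(2pq)=O(m+q)$.
\end{corollary}

The design term can matter for quite ordinary designs.

\begin{exm}[Gaussian designs]
Let Assumption \ref{as_global} hold, with $\tau=\tau_*$, $r=1$ and $q=p\to\infty$. Draw $X$ with independent $N(0,1)$ entries. The following statements hold with probability tending to one; see \cite{edelman,bs} for the facts on singular values. If $n=2p$ or $n=\lfloor p/2\rfloor$, then $\sigma_m/\sigma_1$ is bounded, so the worst-case risk is of order $p$. If $n=p$, then $1/p\le\sigma_1\le1$ and $\bar\sigma\asymp\sigma_m\asymp\sqrt p$, so the worst-case risk is of order $p\log p$.
\end{exm}

We next identify the best bound that can be written in the variables of \eqref{eq_old}.

\begin{corollary}
\label{cor_norm}
Let Assumption \ref{as_global} hold, with $\tau=\tau_*$, $n\ge p\ge2$ and $1\le r\le\min(p,q)$. There is a constant $L_0$ such that, for all $L\ge L_0(pq)^2$,
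\[
\sup\Big\{\risk(B_0):\ X\in\R^{n\times p}\setminus\{0\},\ \rank B_0\le r,\ \|X\|_F\|B_0\|_F\le L\Big\}\asymp rq+rp\log L .
\]
\end{corollary}

In this range of $L$, the bound \eqref{eq_old} therefore cannot be improved when $q\lesssim p$. It is too large by the whole logarithmic factor when $q\gtrsim p\log L$.

One might hope to remove $\SC_r$ by a better choice of scale. The next theorem covers all scales, including those that violate Assumption \ref{as_scale}.

\begin{theorem}
\label{thm_adapt}
Consider the Gaussian linear model, $b(\theta)=\theta^2/2$ and $g(x)=x$. Let $\sigma_m/\sigma_1\le\kappa$ and $d=\min(m,q)$. Then
\[
\inf_{\tau>0}\ \max_{1\le r\le d}\ \sup_{\rank B_0\le r}\frac{\risk(B_0)}{r(m+q)}\ \asymp\ 1+\frac{d\log d}{m+q}.
\]
The same is true with $\E\|X(\hat B-B_0)\|_F^2$ in place of $\risk(B_0)$.
\end{theorem}

\begin{remark}
This loss is a cost of not knowing the rank. If $r$ is known and $\tau$ gives equality in Assumption \ref{as_scale}, then $\tau^2\bar\sigma^2\ge ar^2/(\kappa^2d)$. Hence $\SC_r\le\kappa^2rd/a$ and $R_r\asymp r(m+q)$.
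\end{remark}

\subsection{A non-canonical link}
\label{sc_link}
The bound \eqref{eq_old} is stated in \cite{mai} for any increasing link, under a condition on $b''$ alone. At that level of generality, no estimator can avoid a logarithm on $rq$.

\begin{proposition}
\label{pr_link}
Consider Gaussian responses with the log link: $a=1$, $b(\theta)=\theta^2/2$ and $g=\exp$. Let $r=3s\le\min(p,q)$ and $n=sk\ge p$, for integers $s\ge1$ and $k\ge4$. There is a design with $X^\top X=k\I_p$ such that every estimator $\tilde B$, possibly randomized, satisfies
\[
\sup_{B_0}\E D_\alpha(P_{\tilde B},P_{B_0})\ge\frac{\alpha}{576}\,rq\log\frac{3n}{r}.
\]
The supremum is over $\rank B_0\le r$ and $\|X\|_F\|B_0\|_F\le4n^4\sqrt q$.
\end{proposition}

In this example $b''\equiv1$, and at $\tau=\tau_*$ the rate $R_r$ does not depend on $n$. Thus the condition on $g'$ cannot be deleted from Assumption \ref{as_global}.

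\section{Proofs}
\label{sc_proofs}

Write $X=U\diag(\sigma_1,\dots,\sigma_m)V^\top$, where $U$ and $V$ have $m$ orthonormal columns. Put $\lambda_i=\tau^2\sigma_i^2$, $\bar\lambda=\tau^2\bar\sigma^2$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. For a given $B_0$, put
\[
t_B=\|X(B-B_0)\|_F,\qquad J(B)=(1-\alpha)D_\alpha(P_B,P_{B_0}),\qquad Z(\beta)=\int e^{-\beta t_B^2/2}\,\pi(\dd B).
\]
Let $\varrho=\infty$ under Assumption \ref{as_global} and $\varrho=\ell_X^{-1/2}$ under Assumption \ref{as_local}. The lemmas are proved in Section \ref{sc_lemmas}, and $c_1\le1\le c_2$ are the constants of Lemma \ref{lm_div}.

By Lemma \ref{lm_mass}(iii), we can fix $c_0\le1$ in Assumption \ref{as_local} so small that
\begin{equation}
\label{eq_far}
e^{-c_1\varrho^2/2}\le Z(2c_2)/2\qquad\text{for all }B_0\in\mathcal B_r .
\end{equation}
Under Assumption \ref{as_global} this inequality is trivial. Lemma \ref{lm_div} then gives
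\[
\int e^{-\alpha KL(P_{B_0},P_B)}\pi(\dd B)\ge Z(2c_2)-e^{-c_2\varrho^2}\ge Z(2c_2)/2 ,
\]
so that Lemma \ref{lm_pac} yields
\begin{equation}
\label{eq_master}
\E\int u\,\dd\post\le\log\int e^{u-J}\dd\pi+\log\frac{2}{Z(2c_2)} .
\end{equation}
We also have $\varrho^2\ge R_r$ and $\|XB\|_\infty^2\le\ell_X\|XB\|_F^2$. Hence every $B_0$ of rank at most $r$ with $\|XB_0\|_F^2\le R_r$ belongs to $\mathcal B_r$. If in addition $B_0=VV^\top B_0$, then $\|B_0\|_F^2\le R_r/\sigma_1^2$.

\subsection{Proofs for Section \ref{sc_matching}}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
By Lemma \ref{lm_div} and \eqref{eq_far},
\[
\int e^{-J/2}\dd\pi\le Z(c_1)+e^{-c_1\varrho^2/2}\le2Z(c_1).
\]
Taking $u=J/2$ in \eqref{eq_master}, we obtain
\begin{equation}
\label{eq_upper}
\frac{1-\alpha}{2}\,\risk(B_0)\le\log\frac{4Z(c_1)}{Z(2c_2)} .
\end{equation}
The right side is $O(R_r)$ by Lemma \ref{lm_mass}(i). Under Assumption \ref{as_global} we have $J(B)\ge c_1t_B^2$, so Jensen's inequality gives the upper bound for $\hat B$.

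For the lower bounds, apply Theorem \ref{thm_conc} with $\zeta=1/2$ if $R_r\ge C_{1/2}\MM_r$. Otherwise $R_r\asymp\MM_r$. In that case apply Lemma \ref{lm_assouad} to $\hat B$ and to a draw from $\post$, and use Lemma \ref{lm_div}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_conc}]
Let $\epsilon\in(0,1/20]$ be chosen below, and suppose that $R_r\ge8\epsilon^{-4}\MM_r$. Take $B_1$ and $F=XB_1$ from Lemma \ref{lm_hard} with $\delta=\epsilon^2$. Put $N=\|F\|_F^2$ and $B_0=\epsilon B_1$. Since $\SC_r+\DD_r\ge R_r/2$, we have
\[
\epsilon^2R_r/8\le N\le R_r,\qquad r^2\le\MM_r\le\epsilon^2N .
\]
In particular, $B_0\in\mathcal B_r$ and $\|B_0\|_F^2\le R_r/\sigma_1^2$. By Lemmas \ref{lm_hard} and \ref{lm_mass}(ii),
\begin{equation}
\label{eq_two}
\log\int e^{\langle XB,F\rangle-\|XB\|_F^2/2}\,\pi(\dd B)\le3\epsilon^2N,
\qquad
\log\frac{4}{Z(2c_2)}\le C_1\epsilon^2N,
\end{equation}
where $C_1$ does not depend on $\epsilon$.

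Let $\mathcal U=\{B:t_B\le\epsilon\sqrt N/2\}$. On $\mathcal U$ we have $\langle XB,F\rangle\ge\epsilon N/2$ and $\|XB\|_F^2\le9\epsilon^2N/4$. The first inequality in \eqref{eq_two} therefore gives
\[
\log\pi(\mathcal U)\le-\frac{\epsilon N}{2}+\frac{33}{8}\epsilon^2N\le-\frac{\epsilon N}{4}.
\]
For $u=(\epsilon N/4)\mathbf 1_{\mathcal U}$ it follows that $\int e^{u-J}\dd\pi\le2$. Then \eqref{eq_master} gives $\E\,\post(\mathcal U)\le4C_1\epsilon$, which is at most $\zeta$ for small $\epsilon$. Outside $\mathcal U$, since $\varrho^2\ge N$,
\[
D_\alpha(P_B,P_{B_0})\ge J(B)\ge c_1\epsilon^2N/4\ge c_1\epsilon^4R_r/32 .
\]
This proves the first claim.

Under Assumption \ref{as_global}, take $u(B)=c_1\langle XB,F\rangle$. It is integrable by \eqref{eq_upper}. We have $J(B)\ge c_1t_B^2\ge c_1(\|XB\|_F^2/2-\epsilon^2N)$. As $c_1\le1$, Jensen's inequality and \eqref{eq_two} give $\log\int e^{u-J}\dd\pi\le4c_1\epsilon^2N$. Hence, by \eqref{eq_master} and for small $\epsilon$,
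\[
\langle\E X\hat B,F\rangle\le(4+C_1/c_1)\,\epsilon^2N\le\epsilon N/2 .
\]
On the other hand $\langle XB_0,F\rangle=\epsilon N$. By the Cauchy--Schwarz inequality, $\|\E X\hat B-XB_0\|_F^2\ge\epsilon^2N/4\ge\epsilon^4R_r/32$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_factor}]
Given $\Xi$, the rows of $U^\top XB$ are independent with laws $N(0,\sigma_i^2\Xi^\top\Xi)$. Case 1 in the proof of Lemma \ref{lm_hard} holds for each value of the mixing covariance. It therefore provides an $F$ with $N=\|F\|_F^2=\DD_r$ for which the integral in \eqref{eq_two} is at most one. The assumption on $\pi$ gives $-\log Z(\beta)\le\beta\|XB_0\|_F^2+(\beta+1)\MM_r$. Thus \eqref{eq_two} holds if $\DD_r\ge\epsilon^{-2}\MM_r$. Inequality \eqref{eq_master} holds for any prior under Assumption \ref{as_global}, so the preceding proof gives $\risk(B_0)\gtrsim\DD_r$. If $\DD_r<\epsilon^{-2}\MM_r$, use Lemma \ref{lm_assouad}.
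\end{proof}

\subsection{Proofs for Section \ref{sc_log}}

\begin{proof}[\bf Proof of Corollary \ref{cor_well}]
We have $\DD_r\le rm\log(1+\kappa^2)$ and $m/2\le\|X\|_F^2/\bar\sigma^2\le\kappa^2m$. Since $1\le rm\le pq$, the ratio $r/(\tau_*^2\bar\sigma^2)$ lies between $pq/(4a)$ and $\kappa^2(pq)^2/(2a)$. Hence $\SC_r\asymp r^2\log(2pq)$, and Theorem \ref{thm_main} applies.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_norm}]
The upper bound follows from \eqref{eq_upper} and Lemma \ref{lm_mass}(iv), used with $\min(r,m)$ in place of $r$.

For the lower bound, take $X$ with $\lfloor p/2\rfloor$ singular values equal to $1$ and $\lceil p/2\rceil$ equal to $L^{1/4}$. Since $\min(r,\lfloor p/2\rfloor)\ge r/3$, we have $\DD_r\ge(rp/12)\log L$. We also have $R_r\lesssim pq\log L$. Theorem \ref{thm_main} gives a $B_0$ with $\risk(B_0)\gtrsim rq+rp\log L$ and
\[
\|X\|_F^2\|B_0\|_F^2\le p\sqrt L\,R_r\lesssim L^{3/2}\log L .
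\]
The left side is at most $L^2$ if $L_0$ is large enough.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_adapt}]
Here $D_\alpha(P_B,P_{B_0})=\alpha t_B^2/(2a)$. By Jensen's inequality it suffices to bound $\risk$ from above and the risk of $\hat B$ from below.

For the upper bound, define $\tau$ by $q\tau^2\|X\|_F^2=a(m+q)$. Assumption \ref{as_scale} holds for every $r$, and $\bar\lambda\ge a/(\kappa^2d)$. Thus $\SC_r\le rd\log(1+\kappa^2d^2/a)$ and $\DD_r\lesssim\MM_r$, and Theorem \ref{thm_main} gives the claim.

For the lower bound, Lemma \ref{lm_assouad} shows that the ratio is bounded below by a constant for every $\tau$. We may therefore assume that $d$ exceeds a large constant and that $m+q\le d\log d$.

Suppose first that $\lambda_1\le d^{3/4}$. Then $q\tau^2\|X\|_F^2\le\kappa^2d^{7/4}(m+q)$, so Assumption \ref{as_scale} holds with $r=d$. Moreover $\SC_d\ge d^2\log(1+d^{1/4}/\kappa^2)\gtrsim d^2\log d$. Theorem \ref{thm_main} with $r=d$ gives the claim.

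Suppose now that $\lambda_1>d^{3/4}$, and take $B_0=0$. The matrix $y=U^\top Y$ has independent $N(0,a)$ entries. By Lemma \ref{lm_t}(a), the posterior density of $\Theta=U^\top XB$ is proportional to $e^{-\Phi}$, where
\[
\Phi(\Theta)=\frac{\alpha}{2a}\|y-\Theta\|_F^2+\frac{m+q+2}{2}\log\det\big(\I_m+\Lambda^{-1/2}\Theta\Theta^\top\Lambda^{-1/2}\big).
\]
With $M=\I+TT^\top$, the second derivative of $T\mapsto\log\det M$ in a direction $E$ equals
\[
2\tr(M^{-1}EE^\top)-\|M^{-1/2}(TE^\top+ET^\top)M^{-1/2}\|_F^2\le2\|E\|_F^2 .
\]
Writing $\partial=\partial/\partial\Theta_{ij}$, we get $\partial^2\Phi\le\alpha/a+(m+q+2)/\lambda_1$. Under the posterior, integration by parts gives ${\rm Cov}(\Theta_{ij},\partial\Phi)=1$ and ${\rm Var}(\partial\Phi)=\E[\partial^2\Phi\mid y]$. By the Cauchy--Schwarz inequality, $\hat\Theta=U^\top X\hat B$ therefore satisfies
\[
\frac{\partial\hat\Theta_{ij}}{\partial y_{ij}}=\frac\alpha a{\rm Var}(\Theta_{ij}\mid y)\ge s:=\frac{\alpha\lambda_1}{\alpha\lambda_1+a(m+q+2)}\gtrsim\frac{1}{d^{1/4}\log d}.
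\]
A function of $y_{ij}$ whose slope is everywhere at least $s$ has variance at least $as^2$. Hence $\E\|X\hat B\|_F^2\ge amqs^2$. As $mq/(m+q)\ge d/2$, the ratio at $r=1$ is at least of order $\sqrt d/\log^2d\gtrsim\log d$.
\end{proof}

\subsection{Proof for Section \ref{sc_link}}

\begin{proof}[\bf Proof of Proposition \ref{pr_link}]
Let $\vartheta_1,\dots,\vartheta_k$ be equally spaced angles on the circle, so that $1-\cos(\vartheta_i-\vartheta_l)\ge8/k^2$ for $i\ne l$. Let the first $r$ columns of $X$ form a block diagonal matrix with $s$ blocks, each having the $k$ rows $(1,\sqrt2\cos\vartheta_i,\sqrt2\sin\vartheta_i)$. Choose the remaining columns so that $X^\top X=k\I_p$.

Put $\mu=\sqrt{(\log k)/6}$. For each of the $sq$ pairs formed by a block and a response, draw an independent uniform index $l\in\{1,\dots,k\}$. Choose the three corresponding coefficients so that the linear predictor in row $i$ of the block is
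\[
\log\mu-k^3\{1-\cos(\vartheta_i-\vartheta_l)\}.
\]
Set the last $p-r$ rows of $B_0$ to zero. Then $\rank B_0\le r$ and $\|B_0\|_\infty\le2k^3$, which gives $\|X\|_F\|B_0\|_F\le4n^4\sqrt q$.

The mean vector of a pair equals $\mu$ in coordinate $l$ and lies in $[0,\mu e^{-8k}]$ elsewhere. The $k$ possible vectors thus have squared distances in $[\mu^2,3\mu^2]$, and their Kullback--Leibler divergences are at most $(\log k)/4$. The other observations are independent of $l$ and of the data of this pair. By Fano's inequality, any guess of $l$ is wrong with probability at least $1-1/4-\log2/\log k\ge1/4$. Guess $l$ by the vector nearest to the fitted one. A wrong guess implies a squared error of at least $\mu^2/4$, so each pair contributes at least $\mu^2/16$ on average. Sum over the pairs and use $D_\alpha(P_B,P_{B_0})=\frac\alpha2\|g(XB)-g(XB_0)\|_F^2$, where $g$ acts entrywise.
\end{proof}

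\subsection{Lemmas}
\label{sc_lemmas}

The first four lemmas are standard. We repeatedly use the variational inequality
\begin{equation}
\label{eq_dv}
\log\int e^{\psi}\dd P\ge\int\psi\,\dd Q-KL(Q,P).
\end{equation}

\begin{lemma}
\label{lm_div}
Under Assumption \ref{as_global} or Assumption \ref{as_local}, there are constants $0<c_1\le1\le c_2$, not depending on $c_0$, such that for all $B_0\in\mathcal B_r$ and all $B$,
\[
J(B)\ge c_1\min(t_B,\varrho)^2,\qquad\text{and}\qquad KL(P_{B_0},P_B)\le c_2t_B^2\quad\text{if }t_B\le\varrho .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_div}]
An entry with natural parameters $\theta$ and $\theta_0$ contributes to $aJ$ and to $aKL$ the amounts
\begin{align*}
\alpha b(\theta)+(1-\alpha)b(\theta_0)-b(\alpha\theta+(1-\alpha)\theta_0)&=\tfrac12\alpha(1-\alpha)b''(\theta')(\theta-\theta_0)^2,\\
b(\theta)-b(\theta_0)-b'(\theta_0)(\theta-\theta_0)&=\tfrac12b''(\theta'')(\theta-\theta_0)^2,
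\end{align*}
for some $\theta',\theta''$ between $\theta$ and $\theta_0$. This proves the lemma under Assumption \ref{as_global}. Under Assumption \ref{as_local}, $t_B\le\varrho$ implies $\|XB\|_\infty\le K+1$. The functions $g'$ and $b''\circ g$ are bounded above and below on $[-K-1,K+1]$, so both bounds hold when $t_B\le\varrho$. The first contribution increases as $\theta$ moves away from $\theta_0$, and $g$ is increasing. Hence $J$ is nondecreasing along rays from $B_0$, which covers $t_B>\varrho$.
\end{proof}

\begin{lemma}[Localization, after \cite{catoni,zhang}]
\label{lm_pac}
Let $\pi$ be any prior. Let $u$ be a nonrandom function that is nonnegative or satisfies $\E\int|u|\,\dd\post<\infty$. Then
\[
\E\int u\,\dd\post\le\log\int e^{u-J}\dd\pi-\log\int e^{-\alpha KL(P_{B_0},P_B)}\pi(\dd B).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_pac}]
Let $\psi(B)=\alpha\log\{L_n(B)/L_n(B_0)\}$. Then $\E e^{\psi(B)}=e^{-J(B)}$ and $\E\psi(B)=-\alpha KL(P_{B_0},P_B)$. By Jensen's inequality,
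\[
\int u\,\dd\post\le\log\int e^{u+\psi}\dd\pi-\log\int e^{\psi}\dd\pi .
\]
The first term on the right has expectation at most $\log\int e^{u-J}\dd\pi$. For the second, apply \eqref{eq_dv} with $\dd Q\propto e^{\E\psi}\dd\pi$ and take expectations. This gives $\E\log\int e^\psi\dd\pi\ge\log\int e^{\E\psi}\dd\pi$.
\end{proof}

\begin{lemma}
\label{lm_assouad}
Let Assumption \ref{as_global} or Assumption \ref{as_local} hold. For every estimator $\tilde B$, possibly randomized, some $B_0\in\mathcal B_r$ with $\|B_0\|_F^2\le R_r/\sigma_1^2$ satisfies $\E\min(t_{\tilde B},\varrho)^2\gtrsim\MM_r$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_assouad}]
Put $\gamma^2=1/(8c_2)$ and $k=r\max(m,q)$. Consider the matrices $B_0=VV^\top B_0$ for which $U^\top XB_0$ has entries $\pm\gamma$ in its first $r$ rows (if $q\ge m$) or its first $r$ columns (if $q<m$), and zeros elsewhere. They form a hypercube of dimension $k$, have rank at most $r$, and satisfy $\|XB_0\|_F^2=\gamma^2k\le R_r\le\varrho^2$. By Lemma \ref{lm_div}, neighbouring vertices have $KL\le1/2$, hence total variation distance at most $1/2$. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, at some vertex the expected number of these $k$ signs that $U^\top X\tilde B$ gets wrong is at least $k/4$. Finally, $\min(t_{\tilde B},\varrho)^2$ is at least $\gamma^2$ times the number of wrong signs.
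\end{proof}

For an integer $\nu\ge2$, let $\mathcal T_{k,l}(\nu)$ be the law on $\R^{k\times l}$ with density proportional to $\det(\I_k+TT^\top)^{-(k+l+\nu)/2}$. Under the prior, $B/\tau\sim\mathcal T_{p,q}(2)$.

\begin{lemma}[\cite{dickey}; see also Chapter 4 of \cite{gn}]
\label{lm_t}
Let $T\sim\mathcal T_{k,l}(\nu)$.
\begin{enumerate}
\item[(a)] $T$ has the law of $W^{-1/2}G$ and also that of $G\tilde W^{-1/2}$. Here $G$ is a standard Gaussian matrix, independent of $W\sim\mathcal W_k(k+\nu)$ and $\tilde W\sim\mathcal W_l(l+\nu)$, and $\E W^{-1}=\I_k/(\nu-1)$. In particular, $T^\top\sim\mathcal T_{l,k}(\nu)$, and the entries of $T$ are centred and uncorrelated with variance $1/(\nu-1)$. If $O_1$ and $O_2$ have $k'$ and $l'$ orthonormal columns, then $O_1^\top TO_2\sim\mathcal T_{k',l'}(\nu)$.
\item[(b)] If $T=[T_1,T_2]$ and $T_1$ has $r$ columns, then $T_2=(\I_k+T_1T_1^\top)^{1/2}T'$, where $T'\sim\mathcal T_{k,l-r}(\nu+r)$ is independent of $T_1$.
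\end{enumerate}
\end{lemma}

We now analyse the prior near a matrix $B_0$ with $\rank(XB_0)\le r$. Choose an orthogonal $Q\in\R^{q\times q}$ such that $U^\top XB_0Q=[A_0,0]$ with $A_0\in\R^{m\times r}$, and write $U^\top XBQ=[A,A_\perp]$. Then
\[
t_B^2=\|A-A_0\|_F^2+\|A_\perp\|_F^2 .
\]
From here on $\E$ refers to the prior and to auxiliary variables, not to the data. By Lemma \ref{lm_t}(a), $[A,A_\perp]=\Lambda^{1/2}T$ with $T\sim\mathcal T_{m,q}(2)$. Moreover, the law of $A$ can be represented as follows:
\begin{equation}
\label{eq_mix}
\Omega^{-1}\sim\mathcal W_r(r+2),\qquad\text{and given $\Omega$ the rows of $A$ are independent $N(0,\lambda_i\Omega)$.}
\end{equation}
For $M\in\R^{m\times r}$, define
\[
z_\beta(M)=\E e^{-\beta\|A-M\|_F^2/2},\qquad f_\beta(M)=\frac{q-r}{2}\log\det\Big(\I_r+\frac\beta qM^\top M\Big).
\]
We shall use two inequalities for positive semidefinite matrices $M,N$:
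\begin{equation}
\label{eq_det}
\max\big\{\det(\I+M+N),\ \det(\I+MN)\big\}\le\det(\I+M)\det(\I+N).
\end{equation}
The first follows by factoring out $\I+M$ and using $(\I+M)^{-1}\preceq\I$. For the second, start from $\det(\I+MN)\le\det(\I+M+M^{1/2}NM^{1/2})$, factor out $\I+M$, and use $M(\I+M)^{-1}\preceq\I$.

The next lemma integrates out the last $q-r$ columns. It is the reason why no logarithm multiplies $rq$.

\begin{lemma}
\label{lm_reduce}
Under Assumption \ref{as_scale}, for every $\beta>0$,
\[
\log z_{2\beta}(A_0)-2rq-a\beta\MM_r\ \le\ \log Z(\beta)+f_\beta(A_0)\ \le\ \log z_{\beta/2}(A_0)+3rq .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_reduce}]
The case $q=r$ is immediate, so let $q'=q-r\ge1$. Put $H(A)=\E[e^{-\beta\|A_\perp\|_F^2/2}\mid A]$. We first show that
\begin{equation}
\label{eq_H}
-rq-a\beta\MM_r\le\log H(A)+f_\beta(A)\le2rq .
\end{equation}
Condition on $A$. By Lemma \ref{lm_t}, $A_\perp$ is a mixture of centred Gaussian matrices with row covariance $\Lambda+AA^\top$ and column covariance $\tilde W^{-1}$, where $\tilde W\sim\mathcal W_{q'}(q'+r+2)$. Hence it has the law of $\Lambda^{1/2}S_1+AS_2$, where $S_1\in\R^{m\times q'}$ stacked on $S_2\in\R^{r\times q'}$ has law $\mathcal T_{m+r,q'}(r+2)$. In particular $S_2\sim\mathcal T_{r,q'}(r+2)$. For $M\succeq0$ we thus have
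\[
h(M):=\E e^{-\tr(S_2^\top MS_2)/2}=\E\det(\I_r+MW^{-1})^{-q'/2},\qquad W\sim\mathcal W_r(2r+2).
\]
We claim that
\begin{equation}
\label{eq_h}
e^{-rq}\le h(M)\det(\I_r+M/q)^{q'/2}\le e^{2rq}.
\end{equation}
Applying \eqref{eq_det} to $W^{-1/2}MW^{-1/2}$ and $W/q$ gives $\det(\I+M/q)\le\det(\I+MW^{-1})\det(\I+W/q)$. Since $1+x\le2e^{x/2}$,
\[
\E\det(\I+W/q)^{q/2}\le2^{rq/2}\,\E e^{\tr W/4}=2^{rq/2+r(r+1)}\le e^{2rq}.
\]
This is the upper bound in \eqref{eq_h}. For the lower bound, use \eqref{eq_dv} to replace $W$ by $sW$, with $s=q/(r+1)\ge1$. The Kullback--Leibler cost is $r(r+1)(s-1-\log s)\le rq$. As $\E(sW)^{-1}=\I/q$, concavity of $\log\det$ proves the claim.

Given $\tilde W$, deleting the term $\Lambda^{1/2}S_1$ lowers the covariance of a centred Gaussian vector. Therefore $H(A)\le h(\beta A^\top A)$, which gives the upper bound in \eqref{eq_H}.

For the lower bound, put $v=\tr\Lambda/(2r+1)$. Lemma \ref{lm_t}(b), applied to the transpose, gives $S_1=T'(\I+S_2^\top S_2)^{1/2}$ with $T'\sim\mathcal T_{m,q'}(2r+2)$ independent of $S_2$. Hence
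\[
\E\big[\|\Lambda^{1/2}S_1+AS_2\|_F^2\mid S_2\big]=\|AS_2\|_F^2+v\,(q'+\|S_2\|_F^2).
\]
By Jensen's inequality, \eqref{eq_h} and \eqref{eq_det},
\[
\log H(A)\ge-\frac{\beta vq'}2+\log h(\beta A^\top A+\beta v\I_r)\ge-f_\beta(A)-rq-\frac{\beta v(q'+r)}{2}.
\]
Assumption \ref{as_scale} gives $vq\le a\MM_r$, and \eqref{eq_H} follows.

The gradient of $f_\beta$ at $M$ is $(\beta q'/q)M(\I+\beta M^\top M/q)^{-1}$. It has rank at most $r$ and spectral norm at most $\sqrt{\beta q}/2$. Thus
\[
|f_\beta(A)-f_\beta(A_0)|\le\frac{\sqrt{\beta rq}}2\|A-A_0\|_F\le\frac\beta4\|A-A_0\|_F^2+\frac{rq}4 .
\]
Insert this and \eqref{eq_H} into $Z(\beta)=\E[e^{-\beta\|A-A_0\|_F^2/2}H(A)]$.
\end{proof}

The following translation inequality is uniform in the starting point $M$. Its proof translates the mixing covariance $\Omega$, and not the matrix itself.

\begin{lemma}
\label{lm_shift}
Let $\beta>0$ and $M,E\in\R^{m\times r}$. Put $\Delta=E^\top\Lambda^{-1}E/m$ and $\gamma=2r+3$. Then
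\begin{align}
\log\frac{z_\beta(M)}{z_\beta(M+E)}
&\le\frac{mr}2+\frac12\sum_{i=1}^m\log\det(\I+\beta\lambda_i\Delta)+\frac\gamma2\log\det(\I+\gamma\Delta)
\label{eq_shift1}\\
&\le6R_r+3mr\log\Big(1+\frac{(\beta+5)\|E\|_F^2}{mr}\Big).
\label{eq_shift2}
\end{align}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_shift}]
By continuity we may assume that $E$ has rank $r$. Let $M_i,E_i\in\R^r$ be the rows of $M,E$. By \eqref{eq_mix},
\begin{equation}
\label{eq_z}
z_\beta(M)=\int_{\Omega\succ0}w(\Omega)\prod_{i=1}^m\det(\I+\beta\lambda_i\Omega)^{-1/2}\exp\Big\{-\frac12M_i^\top(\beta^{-1}\I+\lambda_i\Omega)^{-1}M_i\Big\}\dd\Omega,
\end{equation}
where $w(\Omega)\propto\det(\Omega)^{-\gamma/2}e^{-\tr\Omega^{-1}/2}$. In the integral for $z_\beta(M+E)$, keep only the matrices $\Omega+\Delta$ with $\Omega\succ0$. We compare each of the three kinds of factor with its counterpart in \eqref{eq_z}.

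For positive definite $P_1,P_2$, the quantity $x^\top(P_1+P_2)^{-1}x$ is the minimum of $x_1^\top P_1^{-1}x_1+x_2^\top P_2^{-1}x_2$ over $x_1+x_2=x$. Take $P_1=\beta^{-1}\I+\lambda_i\Omega$, $P_2=\lambda_i\Delta$, $x_1=M_i$ and $x_2=E_i$. The sum of the quadratic forms then increases by at most
\[
\sum_{i=1}^m\lambda_i^{-1}E_i^\top\Delta^{-1}E_i=\tr(\Delta^{-1}E^\top\Lambda^{-1}E)=mr .
\]
By \eqref{eq_det}, the $i$th determinant is multiplied by at most $\det(\I+\beta\lambda_i\Delta)$. Finally, write
\[
w(\Omega)\propto\det(\I+\gamma\Omega)^{-\gamma/2}e^{-\tr\chi(\Omega)/2},\qquad\chi(x)=\frac1x-\gamma\log\Big(1+\frac1{\gamma x}\Big).
\]
The function $\chi$ is decreasing, and adding $\Delta$ increases every eigenvalue, so $\tr\chi(\Omega+\Delta)\le\tr\chi(\Omega)$. With \eqref{eq_det} this gives $w(\Omega+\Delta)\ge w(\Omega)\det(\I+\gamma\Delta)^{-\gamma/2}$. The three comparisons prove \eqref{eq_shift1}.

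Write $E=\sqrt m\,OS$, where $O$ has $r$ orthonormal columns and $S\succ0$. Then $\Delta=SO^\top\Lambda^{-1}OS$. By interlacing, the $j$th largest eigenvalue of $O^\top\Lambda^{-1}O$ is at most $1/\lambda_j$. For $x,y>0$, \eqref{eq_det} and the inequality between arithmetic and geometric means give
\[
\det(\I+xy\Delta)\le\det(\I+xS^2)\det(\I+yO^\top\Lambda^{-1}O)\le\Big(1+\frac{x\|E\|_F^2}{mr}\Big)^r\prod_{j=1}^r\Big(1+\frac y{\lambda_j}\Big).
\]
Use this with $(x,y)=(\beta,\lambda_i)$ and, since $\gamma\le5r$, with $(x,y)=(5,r)$. As $r\le m$, the right side of \eqref{eq_shift1} is at most
\[
\frac{mr}2+\frac{\DD_r}2+\frac{5r}2\sum_{j=1}^r\log\Big(1+\frac r{\lambda_j}\Big)+3mr\log\Big(1+\frac{(\beta+5)\|E\|_F^2}{mr}\Big).
\]
Now $1+r/\lambda_j\le(1+r/\bar\lambda)(1+\bar\lambda/\lambda_j)$, and at least $m/2\ge r/2$ indices $i$ satisfy $\lambda_i\ge\bar\lambda$. Hence $r\sum_{j\le r}\log(1+r/\lambda_j)\le\SC_r+2\DD_r$, which proves \eqref{eq_shift2}.
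\end{proof}

\begin{lemma}
\label{lm_mass}
Let Assumption \ref{as_scale} hold, let $\rank(XB_0)\le r$, and let $0<\beta'<\beta$. With constants depending only on $a,\beta,\beta'$ and, in (iii), on $K$:
\begin{enumerate}
\item[(i)] $\log\{Z(\beta')/Z(\beta)\}\lesssim R_r$;
\item[(ii)] $-\log Z(\beta)\lesssim\|XB_0\|_F^2+\MM_r$;
\item[(iii)] if $\|XB_0\|_\infty\le K$, then $-\log Z(\beta)\lesssim R_r+\MM_r\log n$;
\item[(iv)] if $\tau=\tau_*$, then $\log\{Z(\beta')/Z(\beta)\}\lesssim rq+rm\log(2+pq\|X\|_F\|B_0\|_F)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_mass}]
We have $f_\beta-f_{\beta'}\le\frac{rq}2\log(\beta/\beta')$, so Lemma \ref{lm_reduce} gives
\begin{equation}
\label{eq_ratio}
\log\frac{Z(\beta')}{Z(\beta)}\le\log\frac{z_{\beta'/2}(A_0)}{z_{2\beta}(A_0)}+C\MM_r .
\end{equation}

(i) Let $E$ have independent centred Gaussian entries of variance $2/\beta'-1/(2\beta)$. Gaussian convolution gives
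\[
z_{\beta'/2}(A_0)=(4\beta/\beta')^{mr/2}\,\E z_{2\beta}(A_0+E).
\]
Apply \eqref{eq_shift2} with starting point $A_0+E$ and translation $-E$. For a constant $c$,
\[
\frac{\E z_{2\beta}(A_0+E)}{z_{2\beta}(A_0)}\le e^{6R_r}\,\E\Big(1+\frac{c\chi^2_{mr}}{mr}\Big)^{3mr}\le e^{6R_r}(1+12c)^{3mr}2^{mr/2}.
\]
The last step uses $1+cx\le(1+12c)e^{x/12}$ and $\E e^{\chi^2_k/4}=2^{k/2}$. Together with \eqref{eq_ratio}, this proves (i).

(ii) We first bound $z_\beta(0)$. The density of $\mathcal W_r(2r+2)$ with respect to $\mathcal W_r(r+2)$ is $\det(W)^{r/2}/\E\det(W)^{r/2}$, with the expectation under $\mathcal W_r(r+2)$. Under that law, $\det W$ is a product of independent $\chi^2_3,\dots,\chi^2_{r+2}$ variables. So $\E\det(W)^{-1}=1/r!$, and Jensen's inequality gives $\E\det(W)^{r/2}\ge(r!)^{r/2}\ge(r/e)^{r^2/2}$. Under $\mathcal W_r(2r+2)$, the mean of $\log\det W$ is at most $r\log(2r+2)$, and the mean of $\tr W^{-1}$ is at most one. In particular,
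\[
KL\big(\mathcal W_r(2r+2),\mathcal W_r(r+2)\big)\le\frac{r^2}2\log(4e)\le2r^2 .
\]
By \eqref{eq_z}, \eqref{eq_dv} and the bound $\tr\Lambda\le a\MM_r$ from Assumption \ref{as_scale},
\begin{equation}
\label{eq_z0}
\log z_\beta(0)\ge\log\E e^{-\beta\tr\Lambda\,\tr\Omega/2}\ge-\frac{a\beta\MM_r}2-2r^2 .
\end{equation}
Lemma \ref{lm_reduce} now proves (ii) for $B_0=0$ and every $\beta$. The general case follows from $t_B^2\le2\|XB\|_F^2+2\|XB_0\|_F^2$.

(iii) Here $\|A_0\|_F^2\le K^2nq$, so $f_\beta(A_0)\le\frac{rq}2\log(1+\beta K^2n)$. Bound $z_{2\beta}(A_0)$ from below by \eqref{eq_z0} and by \eqref{eq_shift2} with $M=0$ and $E=A_0$, noting that
\[
mr\log\Big(1+\frac{cnq}{mr}\Big)\le mr\log(1+cn)+q .
\]
Then apply Lemma \ref{lm_reduce}.

(iv) In \eqref{eq_ratio}, use $z_{\beta'/2}\le1$. For $E=A_0$ we have $\tr\Delta\le\|B_0\|_F^2/\tau_*^2=pq\|X\|_F^2\|B_0\|_F^2/(2a)$, and all $\lambda_i\le2a$. Thus \eqref{eq_shift1} gives
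\[
\log\frac{z_{2\beta}(0)}{z_{2\beta}(A_0)}\le\frac{mr}2+\frac{mr}2\log(1+4a\beta\tr\Delta)+\frac{5r^2}2\log(1+5\tr\Delta),
\]
and \eqref{eq_z0} completes the proof.
\end{proof}

The last lemma constructs the signals used in the lower bounds. They lie along the weakest directions of the design.

\begin{lemma}
\label{lm_hard}
For every $\delta\in(0,1/4]$ there is a matrix $B_1=VV^\top B_1$ of rank at most $r$ such that $F=XB_1$ satisfies
\[
\frac\delta4(\SC_r+\DD_r)\le\|F\|_F^2\le\SC_r+\DD_r
\]
and
\[
\mathcal I:=\int e^{\langle XB,F\rangle-\|XB\|_F^2/2}\,\pi(\dd B)\le\exp\big(2\delta\|F\|_F^2+r^2\big).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_hard}]
For some $k\le r$, we take $B_1$ such that $U^\top XB_1$ has diagonal entries $s_1,\dots,s_k$ and zeros elsewhere. The integral $\mathcal I$ increases if we keep only the first $k$ columns of $U^\top XB$ in the term $\|XB\|_F^2$. These columns satisfy \eqref{eq_mix} with $k$ in place of $r$. A Gaussian integral, given $\Omega$, yields
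\[
\mathcal I\le\E\exp\Big\{\frac12\sum_{j=1}^ks_j^2\big[\lambda_j\Omega(\I+\lambda_j\Omega)^{-1}\big]_{jj}-\frac12\sum_{i=1}^m\log\det(\I+\lambda_i\Omega)\Big\}.
\]
Let $\omega_1\ge\dots\ge\omega_k$ be the eigenvalues of $\Omega$. Let $P_{jl}$ be the squared $j$th coordinate of its $l$th orthonormal eigenvector, so that $P$ is doubly stochastic. With $\phi(\omega)=\sum_{i=1}^m\log(1+\lambda_i\omega)$, we get
\begin{equation}
\label{eq_gain}
\mathcal I\le\E\exp\Big\{\frac12\sum_{j,l}P_{jl}\,s_j^2\min(1,\lambda_j\omega_l)-\frac12\sum_l\phi(\omega_l)\Big\}.
\end{equation}

\emph{Case 1: $\DD_r\ge\SC_r$.} Take $k=r$ and $s_j^2=\phi(1/\lambda_j)$, so that $\|F\|_F^2=\DD_r$. The function $\phi$ is concave and increasing, with $\phi(0)=0$. Hence $s_j^2\min(1,\lambda_j\omega)\le\phi(\omega)$ for all $\omega\ge0$. The exponent in \eqref{eq_gain} is therefore nonpositive for every $\Omega$, and $\mathcal I\le1$.

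\emph{Case 2: $\SC_r>\DD_r$.} Take $k=\lceil r/2\rceil$, $t=\delta r$, $\xi=\log(1+r/\bar\lambda)$ and $s_j^2=t\xi$. Then $\delta\SC_r/2\le\|F\|_F^2\le\delta\SC_r$. Since $\lambda_j\le\bar\lambda$ for $j\le k$, the exponent in \eqref{eq_gain} is at most
\[
\frac{t\xi}2\sum_{l=1}^k\min(1,\bar\lambda\omega_l).
\]
Let $k_0=\lfloor2t\rfloor\le k$. The first $k_0$ terms contribute at most $t^2\xi=\delta^2\SC_r\le2\delta\|F\|_F^2$. If $k_0=k$, we are done. Otherwise, bound the remaining terms by $\xi\min(1,\bar\lambda\omega)\le\log(1+r\omega)$, which again follows from concavity. Let $W'\sim\mathcal W_{k-k_0}(k+2)$ be the leading principal submatrix of $\Omega^{-1}$ of order $k-k_0$. By interlacing,
\[
\prod_{l>k_0}(1+r\omega_l)\le\det(\I+rW'^{-1})\le e^{\tr W'/r}\det(W'/r)^{-1}.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}
\label{eq_cs}
\mathcal I\le e^{2\delta\|F\|_F^2}\big(\E e^{\delta\tr W'}\big)^{1/2}\big(\E\det(W'/r)^{-t}\big)^{1/2}.
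\end{equation}
As $\delta\le1/4$, the first expectation is at most $2^{k(k+2)/2}\le2^{3r^2/2}$. Next, $\det W'$ is a product of independent $\chi^2_{k_0+2+i}$ variables, $i=1,\dots,k-k_0$. The standard bound $(\log\Gamma)'(x)\ge\log(x-1/2)$, valid for $x>1/2$, gives
\[
\E(\chi^2_\nu)^{-t}=\frac{\Gamma(\nu/2-t)}{2^t\,\Gamma(\nu/2)}\le(\nu-2t-1)^{-t},\qquad\nu>2t+1 .
\]
For $\nu=k_0+2+i$ we have $\nu-2t-1\ge i$. The second expectation in \eqref{eq_cs} is therefore at most
\[
\Big(\frac{r^{k-k_0}}{(k-k_0)!}\Big)^t\le e^{rt}\le e^{r^2/4}.
\]
Since $\frac34\log2+\frac18<1$, the lemma follows.
\end{proof}

\section{Closing Discussion}
\label{sc_disc}

Under the assumptions of Theorem \ref{thm_main}, the logarithm in \eqref{eq_old} has two separate causes. The design term arises because the prior treats all directions of the predictor space alike, while the design does not. It is reduced to order $rm$ by replacing $X$ with an orthonormal basis of its column space before specifying the prior. The scale term is the cost of making about $r$ singular values large at the same time. Theorem \ref{thm_adapt} shows that, in the Gaussian linear model with $m\asymp q$, this second cost survives both orthonormalization and every fixed choice of $\tau$.

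Several questions remain. We have not determined sharp constants, and our argument does not cover $\alpha=1$. Formula \eqref{eq_rate} is proved only under Assumption \ref{as_scale}. For binary and count responses we need the leverage condition of Assumption \ref{as_local}, and we do not know how far it can be weakened. Finally, Theorem \ref{thm_adapt} concerns fixed scales. It would be useful to know whether a hyperprior on $\tau$ removes the scale term at all ranks, uniformly in the size of the signal.

\end{document}
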